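\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Enc}{\mathrm{Encode}}
\newcommand{\Dec}{\mathrm{Decode}}
\newcommand{\KGen}{\mathrm{KeyGen}}
\newcommand{\Elim}{\mathrm{Elim}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Opk}[1]{\mathcal O^{\pk}_{#1}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title{An Online-Deletion Ceiling for\\ Fixed-Alphabet Public-Key Pseudorandom Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The codewords of a pseudorandom code (PRC) look uniform to anyone without the secret key. Dehmel and Li showed that a deletion channel holding the public key can defeat unique decoding while keeping about a $2/\sqrt q$ fraction of a $q$-ary codeword. Their channel reads the codeword before acting. We ask what happens when the channel is \emph{online}, so that it must keep or delete each symbol on arrival.

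Let $\rho(q)=\sqrt{\log\log q/(q\log q)}$. There are constants $c,C>0$ such that the following holds for every sufficiently large fixed $q$. No multi-bit public-key PRC is uniquely decodable from a fraction $\delta>1-c\rho(q)$ of online public-key-dependent deletions. Conversely, every $\delta\le1-C\rho(q)$ is achievable in the random-oracle model with an exponential-time decoder. It is also achievable in the plain model in polynomial time, assuming chosen-ciphertext-secure encryption and a public-key PRC that is list-decodable from slightly more online deletions. Both bounds extend to every constant list size. For binary unique decoding, the ceiling is strictly below $1/3$, and every $\delta<1/4$ is achievable in the same two senses.
\end{abstract}

\section{Introduction}

Christ and Gunn~\cite{CG} defined \emph{pseudorandom codes} in order to watermark generated content without visibly changing its distribution. In a public-key PRC anyone can encode, and an attacker can exploit this. Dehmel and Li~\cite{DL} let the channel encode a second message and cut the transmitted word down to a longest common subsequence (LCS) of the two codewords. This rules out unique decoding from any deletion fraction above $1-\gamma_q$, where $\gamma_q$ is the Chv\'atal--Sankoff constant. Their ceiling is below $0.2074$ for $q=2$, and is $1-(2+o(1))/\sqrt q$ for large $q$~\cite{KLM}.

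Generated text is often relayed one token at a time, and a token that has been forwarded cannot be recalled. An LCS cannot be computed under that constraint. How much of the ceiling remains if the channel still holds the public key, but must decide on each symbol before it sees the next?

\subsection{Our results}

Fix a list size $L\ge1$, let $m=L+1$, and put
\[
\rho_m(q):=\frac1{q^{1-1/m}}\left(\frac{\log\log q}{\log q}\right)^{1/m}.
\]
For large fixed $q$, no public-key PRC with at least $m$ messages and list size $L$ is robust against online deletions when
\[
\delta>1-c_L\,\rho_m(q)
\]
(Theorem~\ref{thm:ceiling}). This needs no hardness assumption. It holds for decoders of unbounded running time and relative to a random oracle.

In the other direction, every $\delta\le1-C_L\rho_m(q)$ is achievable in the random-oracle model with an exponential-time decoder (Theorem~\ref{thm:codes}(a)). In that model the unique-decoding threshold is therefore
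\[
1-\Theta\left(\sqrt{\frac{\log\log q}{q\log q}}\right).
\]
The same fractions are achievable in the plain model with polynomial-time decoding under two assumptions: chosen-ciphertext-secure public-key encryption, and a public-key PRC that decodes to polynomial-size lists from some fraction $\delta'>\delta$ of online deletions (Theorem~\ref{thm:codes}(b)). We do not construct the latter code.

For $q=2$ and $L=1$, we prove impossibility for $\delta>16384/49153$, which is just below $1/3$. We prove achievability, in the same two senses, for $\delta<1/4$. In particular the binary ceiling of~\cite{DL} does not carry over to online channels in these models.

The obvious online attack moves one head along each of two codewords and keeps the symbols on which the heads agree. It retains only a $2/(q+1)$ fraction. Our \emph{Confusion Lemma} (Lemma~\ref{lem:confusion}) requires less than such a shared procedure: the channels need only have the same output distribution. Each channel inspects a window that typically offers $\Theta(A)$ usable matches, and keeps each with probability $\Theta(1/A)$. The distributions agree unless the window offers too many matches. In that case the channels restore equality by waiting for prescribed letters, at a cost polynomial in $q$. We make this happen with probability $A^{-\Omega(A)}$, so $A$ can be of order $\log q/\log\log q$.

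The converse shows that these rare windows cannot be avoided. When $1-\delta$ is well below $1/\sqrt q$, an online channel can easily make its output a subsequence of a second codeword. The decoder must then work out which codeword was read online. It does so by testing whether each selection is independent of the symbols that follow it. An \emph{Antichain Lemma} (Lemma~\ref{lem:antichain}) implies that no $m$ candidates can all pass this test on a word of length $C_L\rho_m(q)n$.

\subsection{Related work}

The closest work is~\cite{DL}. We use its model, its idea of resampling partner codewords, and its transfer of a single efficiently testable event from uniform strings to codewords. For list size $L$, its ceiling is one minus the LCS constant of $m$ strings, and that constant is $\Theta(q^{-1+1/m})$~\cite{Dancik}. Li, Ren, and Wen~\cite{LRW} showed that the same constant governs list decoding of random codes from worst-case deletions. We know of no earlier threshold results specific to online deletions for PRCs.

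Christ, Golowich, Gunn, Moitra, and Wichs~\cite{CGGMW} built secret-key binary PRCs for a constant rate of edits under the permuted codes conjecture. Huang, Li, Mao, and Zhou~\cite{HLMZ} built public-key binary PRCs for sublinearly many oblivious edits. Wang, Wang, Yu, and Zheng~\cite{WWYZ} proved that over a fixed alphabet, robustness to a constant edit rate cannot be derived in a fully black-box way from PRCs for substitutions or random deletions. This suggests that efficient decoding needs a hypothesis such as the one in Theorem~\ref{thm:codes}(b).

Guruswami and Li~\cite{GL} studied online deletions for ordinary binary codes. They adapt the wait-and-push strategy, in which the channel first learns about the codeword from a prefix. Pseudorandomness denies an efficient channel this information. For length-preserving channels, the notion of symmetrisability and the resolution of competing codewords by tests on empirical distributions go back to Ericson~\cite{Ericson} and Csisz\'ar and Narayan~\cite{CN}; causal versions appear in~\cite{CJL,ZJLS}. Our two arguments follow that pattern, with the added difficulty that the alignment is hidden and adversarial. Our compiler hides a seed in randomly placed blocks, as Guruswami and Smith~\cite{GS} do.

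Samuels and Steele~\cite{SS} showed that selecting an increasing subsequence online loses only a constant factor. The unbounded loss here comes from requiring one output distribution to be selectable online from each string. The adapted weights in our Antichain Lemma are approximate versions of randomised stopping points, which Dalang, Trotter, and de Werra~\cite{DTW} studied through perfect graphs. The two-head procedure is folklore.

\section{Preliminaries and combinatorial input}

\subsection{Online channel model}

An \emph{online rule} selects a subsequence of a string $x$, deciding whether to keep $x_t$ as a function of $x_1,\dots,x_t$.

\begin{definition}[The class $\Opk\delta$]
A channel in $\Opk\delta$ is a probabilistic polynomial-time (PPT) machine that receives $(1^\lambda,\pk)$ and then the symbols of a word of length $n$ in order. It keeps or deletes each symbol before receiving the next, and it never deletes more than $\delta n$ symbols.
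\end{definition}

This is a subclass of the public-key-dependent class of~\cite{DL}. Once its key and coins are fixed, such a channel is an online rule.

\subsection{Definitions and notation}

Let $\Sigma_q=\{0,\dots,q-1\}$. The parameters $q$, $\delta$, $L$ and $m=L+1$ do not depend on the security parameter $\lambda$. In estimates for large $q$, implied constants may depend on $m$. In estimates for large $n$, they may depend on all fixed parameters. We write $\x=(x^1,\dots,x^m)$ for a tuple of strings.

\begin{definition}[Public-key PRC]
A \emph{public-key PRC with list size $L$} consists of PPT algorithms $\KGen(1^\lambda)\to(\sk,\pk)$ and $\Enc(\pk,M)\in\Sigma_q^n$, for $M\in\bits^k$, and a decoder $\Dec(\sk,z)$ that returns at most $L$ messages. The lengths $n(\lambda)$ and $k(\lambda)$ are polynomially bounded and efficiently computable. No PPT algorithm given $\pk$ may distinguish, with non-negligible advantage, the oracle $\Enc(\pk,\cdot)$ from an oracle that returns a fresh uniform string on every query.

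The code is \emph{robust} against a class of channels if, for each channel in the class, there is a negligible function that bounds, for every $M$, the probability that $M$ is missing from the decoding of a corrupted fresh encoding of $M$.
\end{definition}

Unique decoding is the case $L=1$. We specify the decoder's running time in each result. As in~\cite{DL}, soundness on unrelated inputs is not part of the definition.

\subsection{Diagonals and antichains}

A \emph{window} is a tuple $\omega=(\omega^1,\dots,\omega^m)\in\mathcal W:=(\Sigma_q^w)^m$. A point $p\in[w]^m$ is a \emph{match} if $\omega^1_{p_1}=\dots=\omega^m_{p_m}$. Let $\omega_{\le p}$ be the tuple of prefixes of lengths $p_1,\dots,p_m$. In this subsection $\omega$ is uniform.

Both proofs below take $w=Ks$, with different choices of $K$ and $s$, and cut each string into $K$ intervals of length $s$. A \emph{cell} $u\in[K]^m$ consists of the points $p$ such that $p_b$ lies in interval $u_b$ for every $b$. The expected number of matches in a cell is
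\[
\mu:=s^m/q^{m-1}.
\]
For any direction in $\{\pm1\}^m$, the cells split into at most $mK^{m-1}$ lines in that direction, each with at most $K$ cells. Lines in direction $(1,\dots,1)$ are \emph{diagonals}.

\begin{lemma}[Diagonal Lemma]\label{lem:diagonal}
For all large $q$ there are integers $w=O(1/\rho_m(q))$ and $A\ge1$, and for each window a set $E=E(\omega)$ of matches carrying distinct letters, such that the event $p\in E$ depends only on $\omega_{\le p}$, and
\[
\Pr\big[|E|>2mA\big]\le q^{-2},\qquad
\E\big[\,|E|\cdot\one[|E|\le2mA]\,\big]\ge A/5 .
\]
\end{lemma}

\begin{proof}
Let $K$ be the least integer with $K^{mK^{m-1}}\ge q^2$. Put $A=K^{m-1}$, $B=2mA$ and $s=\lfloor(q^{m-1}/(2K))^{1/m}\rfloor$. Then $A=\Theta(\log q/\log\log q)$ and $w\le A^{1/m}q^{1-1/m}$. Also $\mu\le1/(2K)$ and $\mu=(1-o(1))/(2K)$.

Call a match $p$ a \emph{hit} if, for every $b$, position $p_b$ is the first occurrence of its letter in $\omega^b$. Let $E$ consist of the hits for which no earlier cell of the same diagonal contains a hit. Distinct hits carry distinct letters. Earlier cells of a diagonal are smaller in every coordinate, so $\omega_{\le p}$ determines whether $p\in E$.

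\emph{Upper tail.} The set $E$ meets at most one cell of each diagonal. There are at most $K^{mA}$ ways to choose one cell on every diagonal. For a fixed choice, a union bound over letters and positions shows that the chosen cells contain at least $B$ hits with probability at most
\[
\binom qB(mAs^m)^Bq^{-mB}\le\Big(\frac{emA\mu}B\Big)^B=\Big(\frac{e\mu}2\Big)^B\le K^{-B}.
\]
Hence $\Pr[|E|>B]\le K^{mA-B}=K^{-mA}\le q^{-2}$.

\emph{Expectation.} Fix a letter and a point $p$. Since $w=o(q)$, the probability that this letter occurs in each $\omega^b$ at $p_b$ and nowhere else is $(1-o(1))q^{-m}$. Given this event, the other symbols are independent and uniform on $q-1$ letters. An earlier cell of the diagonal then contains a match with probability at most $Ks^m/(q-1)^{m-1}\le1/2+o(1)$. Summing over letters and points gives
\[
\E|E|\ge(\tfrac12-o(1))K^m\mu=(\tfrac14-o(1))A.
\]
As $|E|\le q$, the event $|E|>B$ contributes at most $1/q$ to this expectation.
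\end{proof}

From now on let $\beta:=1/(2m(m+1))$.

\begin{lemma}[Antichain Lemma]\label{lem:antichain}
For all large $q$ there is an integer $w=\Theta(1/\rho_m(q))$ with the following property. For $p\in[w]^m$, let $f_p:\mathcal W\to[0,\infty)$ depend only on $\omega_{\le p}$ and vanish unless $p$ is a match. If $F=\sum_pf_p$ satisfies $\E F\ge1/2$, then
\[
\E(F-1)_+\ge q^{-\beta}.
\]
\end{lemma}

\begin{proof}
Let $K$ be the largest integer with $K^{mK}\le q^\beta$, so that $K=\Theta(\log q/\log\log q)$. Put $s=\lfloor(q^{m-1}/(9mK^{m-1}))^{1/m}\rfloor$. Then $w=\Theta(K^{1/m}q^{1-1/m})$, and $\mu$ is at most $1/(9mK^{m-1})$ and asymptotic to it.

\emph{One cell.} In a uniform interval, the occurrences of two given letters are negatively correlated events, because $(1-2/q)^s\le(1-1/q)^{2s}$. So the number $N_j$ of letters common to $j$ independent intervals satisfies
\[
\Var N_j\le\E N_j\le q(s/q)^j,\qquad \E N_j=(1-o(1))\,q(s/q)^j .
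\]
Let $I_u$ indicate that cell $u$ contains a match, and let $\theta=\E I_u=\Pr[N_m\ge1]$. The first and second moments give
\[
\mu\ge\theta\ge\frac{\E N_m}{1+\E N_m}\ge\frac\mu2\ge K^{-m}.
\]
Given $m-1$ of the cell's intervals, the conditional mean of $I_u$ is $1-(1-N_{m-1}/q)^s$. This is an $(s/q)$-Lipschitz function of $N_{m-1}$, so its variance is at most $(s/q)^2\cdot q(s/q)^{m-1}=\mu s/q$. Conditioning on fewer intervals can only reduce the variance. Thus, given any proper subset of the cell's intervals, the conditional mean of $I_u/\theta$ has variance at most
\[
\nu:=4s/(q\mu)=q^{-1/m+o(1)}.
\]

\emph{A heavy antichain.} We may assume $\E(F-1)_+\le1/6$. Let $F_u=\min\{1,\sum_{p\in u}f_p\}$. Then $\sum_uF_u\ge\min\{1,F\}$, so $\sum_u\E F_u\ge1/3$. Some line $\Lambda$ in direction $(1,-1,\dots,-1)$ therefore has
\[
\sum_{u\in\Lambda}\E F_u\ge\frac1{3mK^{m-1}}\ge3\mu .
\]

\emph{Planting a match in every cell.} Let $Y=\prod_{u\in\Lambda}(I_u/\theta)$. The cells of $\Lambda$ use disjoint intervals, so $\E Y=1$. Also $0\le Y\le K^{mK}\le q^\beta$.

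Fix $u\in\Lambda$, and let $\mathcal G$ be generated by the first $u_b$ intervals of $\omega^b$ for all $b$. Both $F_u$ and $I_u$ are $\mathcal G$-measurable, and $F_uI_u=F_u$. Every other cell $u'\in\Lambda$ exceeds $u$ in some coordinate, so $\mathcal G$ reveals a proper subset of its intervals. Hence
\[
\Pi:=\E\Big[\prod_{u'\in\Lambda\setminus\{u\}}\frac{I_{u'}}\theta\,\Big|\,\mathcal G\Big]
\]
is a product of independent variables, each with mean $1$ and variance at most $\nu$. It follows that $\Var\Pi\le(1+\nu)^K-1\le2K\nu$. Since $0\le F_u\le1$,
\[
\E[YF_u]=\theta^{-1}\E[F_u\Pi]\ge\theta^{-1}\big(\E F_u-\sqrt{2K\nu}\big).
\]
For large $q$ we have $K\sqrt{2K\nu}=q^{-1/(2m)+o(1)}\le\mu$. Summing over $u\in\Lambda$ gives $\E[YF]\ge2\mu/\theta\ge2$. Consequently
\[
1\le\E[Y(F-1)]\le q^\beta\,\E(F-1)_+ .\qedhere
\]
\end{proof}

\section{Confusion lemma and online-deletion ceiling}

\subsection{Confusion lemma}

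\begin{definition}[Round]
A \emph{round} is a tuple $(S_1,\dots,S_m)$ of randomised procedures, each acting on $m$ infinite strings. A procedure reads prefixes of some lengths $t_1,\dots,t_m$ and outputs a word $v$, using time polynomial in the number of symbols read. We require:
\begin{enumerate}
\item $S_a$ forms $v$ by keeping symbols of $x^a$, and decides on each before reading the next symbol of $x^a$;
\item for every input and every value of $(v,t_1,\dots,t_m)$, the probability that $S_a$ halts with this value does not depend on $a$.
\end{enumerate}
The \emph{rate} is $\E|v|/\max_b\E t_b$ on independent uniform inputs, where these means are required to be finite.
\end{definition}

\begin{lemma}[Confusion Lemma]\label{lem:confusion}
Suppose there is a round of rate greater than $1-\delta$. Then no public-key PRC with list size $m-1$, and with at least $m$ messages for all large $\lambda$, is robust against $\Opk\delta$. This holds whatever the running time of the decoder.
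\end{lemma}

\begin{proof}
\emph{Construction.} Choose rationals $\widehat\delta\le\delta$ and $\tau$ with $\tau\max_b\E t_b<1$ and $\tau\E|v|>1-\widehat\delta$. Let $M_1,\dots,M_m$ be the first $m$ messages.

Channel $C_a$ treats its input as $x^a$ and samples $x^b\leftarrow\Enc(\pk,M_b)$ for $b\ne a$. It runs $S_a$ a total of $\lfloor\tau n\rfloor$ times, each time on the unread suffixes, stopping early if a string runs out. It then deletes the rest of its input. One exception overrides these instructions: after $\lfloor\widehat\delta n\rfloor$ deletions it keeps every remaining symbol. Thus $C_a\in\Opk\delta$.

For $|z|\ge(1-\widehat\delta)n$, let $Q(z\mid\x)$ be the probability that all the runs finish and their outputs concatenate to $z$. For shorter $z$ let $Q(z\mid\x)=0$. By induction on the number of runs, $Q$ does not depend on $a$. The exception alters no execution counted by $Q$, so $C_a$ outputs $z$ with probability at least $Q(z\mid\x)$.

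\emph{Decoding bound.} Let $p_a$ be the probability that $M_a$ is recovered after $C_a$. The pair $(\sk,\x)$ has the same law in all $m$ experiments. With $P=\E\sum_zQ(z\mid\x)$,
\[
p_a\le1-P+\E\sum_zQ(z\mid\x)\Pr[M_a\in\Dec(\sk,z)\mid\sk].
\]
A list contains at most $m-1$ messages, so $\sum_ap_a\le m(1-P)+(m-1)P$. Hence $\min_ap_a\le1-P/m$.

\emph{Transfer.} The quantity $P$ is the acceptance probability of a PPT test on $m$ encodings. On uniform strings the runs are independent and identically distributed, so the law of large numbers shows that this test accepts with probability tending to $1$. By pseudorandomness, $P\ge1/2-\negl(\lambda)$ whenever $n$ exceeds some constant $n_*$.

For $n\le n_*$, let every $C_a$ be the identity and take $Q(z\mid\x)=\one[x^1=\dots=x^m=z]$. The same argument applies with $P\ge q^{-mn_*}-\negl(\lambda)$. So one of the $m$ channels causes failure with constant probability for infinitely many $\lambda$.
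\end{proof}

\subsection{Online-deletion ceiling}

\begin{theorem}[Online ceiling]\label{thm:ceiling}
For every $L\ge1$ there is $c_L>0$ such that the following holds. Fix $q$ and $\delta\le1$ satisfying one of:
\begin{enumerate}
\item[(i)] $q$ is sufficiently large in terms of $L$, and $\delta>1-c_L\rho_{L+1}(q)$;
\item[(ii)] $L=1$ and $\delta>1-2/(q+1)$;
\item[(iii)] $L=1$, $q=2$ and $\delta>16384/49153$.
\end{enumerate}
Then no $q$-ary public-key PRC with list size $L$ and at least $L+1$ messages is robust against $\Opk\delta$, even with an unbounded decoder.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:confusion} it suffices to exhibit rounds of the required rates.

\emph{(i) Commit and repair.} Take $w$, $A$ and $E$ from Lemma~\ref{lem:diagonal}, applied to the first $w$ symbols of the strings. Let $B=2mA$, and let $D$ be a power of two with $mB\le D\le2mB$. Let $E_b$ list the points of $E$ in increasing order of their $b$-th coordinate. Procedure $S_a$ draws $J$ uniformly from $[D]$ and acts as follows, deleting every symbol that it is not told to keep.
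\begin{enumerate}
\item \emph{Commit.} If $J=(a-1)B+j$ with $j\in[B]$, keep the symbol of $x^a$ at the $j$-th point of $E_a$, if that point exists.
\item If $|E|\le B$, halt with all $t_b=w$.
\item \emph{Repair.} Otherwise read on to the first $t$ such that each segment $x^b_{w+1}\cdots x^b_t$ contains all $q$ letters. If $J=(b-1)B+j$ with $b\in[m]\setminus\{a\}$ and $j\in[B]$, keep the first occurrence in $x^a$, after position $w$, of the letter of the $j$-th point of $E_b$. Halt with all $t_b=t$.
\end{enumerate}
The commit step is online because $\omega_{\le p}$ determines whether $p\in E$. The repair step is online because all of $E$ is known when it starts.

If $|E|\le B$, each $S_a$ outputs each letter of $E$ with probability $1/D$, and otherwise outputs the empty word. If $|E|>B$, the output is the same function of $J$ for every $a$. The lengths $t_b$ depend only on the input. So this is a round.

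By Lemma~\ref{lem:diagonal}, $\E|v|\ge A/(5D)\ge1/(20m^2)$. A repair waits for $mq$ pairs of a string and a letter, so its expected length is at most $mq^2$. Hence $\E t_b\le w+m\le2w$, and the rate is at least $1/(40m^2w)=\Omega(\rho_m(q))$.

\emph{(ii) Two heads.} Put a head at the start of each string. While the heads see different letters, advance one of them, chosen by a fair coin. When they agree, output that letter and halt. This can be run online in either string. Each comparison succeeds with probability $1/q$ given the past, so $\E t_b=1+(q-1)/2$. The rate is $2/(q+1)$.

\emph{(iii) Exchanging two executions.} Run the binary two-head procedure three times in succession. Suppose $x^1$ begins with $00100$ and $x^2$ begins with $10000$. The following two coin sequences each have probability $1/8$, and both produce $000$.
\[
\begin{array}{c|c|c}
&\text{heads advanced at the mismatches}&\text{matched positions}\\\hline
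\mathsf A&2,\,2,\,1&(1,2),\ (2,3),\ (4,5)\\
\mathsf B&1,\,2,\,1&(2,2),\ (4,3),\ (5,4)
\end{array}
\]
On this input with these coins, move the heads to $(6,6)$. In doing so, $S_1$ also keeps $x^1_5$ in case $\mathsf A$, and $S_2$ also keeps $x^2_5$ in case $\mathsf B$. In all cases, finish with a fourth run of the two-head procedure.

Recognising an exceptional case requires only the symbols already passed and the symbol under one head. So both procedures are online, and each comparison in the fourth run still succeeds with probability $1/2$. On the exceptional input, exchanging $\mathsf A$ and $\mathsf B$ matches the executions of $S_1$ with those of $S_2$, preserving the output and the head positions. All other executions already agree. So this is a round.

Each exceptional case has probability $2^{-13}$. Therefore $\E|v|=4+2^{-13}$ and $\E t_1=\E t_2=6+2^{-13}$. The rate is $32769/49153$.
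\end{proof}

The encoder enters this proof only as a sampler, so the theorem also holds in the random-oracle model.

\section{Decoding below the ceiling}

\subsection{A test for causality}

Given $m$ candidates that contain the received word, we want to discard one without discarding the candidate that was transmitted.

\begin{definition}[Separability]
A constant $\rho\in(0,1]$ is \emph{$m$-separable} over $\Sigma_q$ if there are $\varepsilon>0$, a deterministic polynomial-time algorithm $\Elim(\x,z)\in[m]$, and for each large $n$ a set of \emph{regular} tuples in $(\Sigma_q^n)^m$, such that:
\begin{enumerate}
\item A uniform tuple is regular with probability at least $1-e^{-\varepsilon n}$.
\item Fix any $a$, any strings $x^b$ for $b\ne a$, and any online rule. Let $z$ be the rule's output on a uniform $x^a$. The probability that $\x$ is regular, $z$ is a common subsequence of $\x$, $|z|\ge\rho n$ and $\Elim(\x,z)=a$ is at most $e^{-\varepsilon n}$.
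\end{enumerate}
\end{definition}

\begin{lemma}[Large alphabets]\label{lem:test}
For all large $q$, with $w$ as in Lemma~\ref{lem:antichain}, the constant $3m/w$ is $m$-separable.
\end{lemma}

\begin{proof}
\emph{The test.} Let $N=\lceil2mn/w\rceil$. Let $z$ be a common subsequence of $\x$ of length at least $3mn/w$, which exceeds $N+w$ for large $n$. Let $g^b_1<g^b_2<\cdots$ be the leftmost embedding of $z$ in $x^b$, and set $g^b_0=0$.

For $k\le N$, let $\omega_k\in\mathcal W$ consist of the $w$ symbols that follow position $g^b_{k-1}$ in each $x^b$. These symbols exist because $|z|\ge N+w$. Let $p^{(k)}=(g^b_k-g^b_{k-1})_{b\in[m]}$, and call $(\omega_k,p^{(k)})$ the $k$-th \emph{record}. For $p\in[w]^m$ define
\[
\pi(\omega)=\frac{\#\{k\le N:\omega_k=\omega\}}N,\qquad
\pi_p(\omega)=\frac{\#\{k\le N:\omega_k=\omega,\ p^{(k)}=p\}}N .
\]
Let $R_{a,t}$ average a function on $\mathcal W$ over the symbols $\omega^a_{t+1},\dots,\omega^a_w$. These operators commute, preserve sums and non-negativity, and are contractions for $\|f\|=\sum_\omega|f(\omega)|$. Put
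\[
\Delta_a=\|\pi-R_{a,0}\pi\|+\sum_{p\in[w]^m}\|\pi_p-R_{a,p_a}\pi_p\| .
\]
The algorithm $\Elim$ returns an index that maximises $\Delta_a$. It runs in polynomial time because $\mathcal W$ has constant size.

\emph{Some index has a large score.} Let $R_p=\prod_aR_{a,p_a}$, and let $U=\prod_aR_{a,0}\pi$, which is the uniform distribution on $\mathcal W$. Telescoping over $a$ gives
\[
\|\pi-U\|+\sum_p\|\pi_p-R_p\pi_p\|\le\sum_a\Delta_a .
\]
Set $f_p=|\mathcal W|\,R_p\pi_p$ and $F=\sum_pf_p$. Each $f_p$ depends only on $\omega_{\le p}$. It vanishes unless $p$ is a match, since $\pi_p$ does and $R_p$ averages only over later symbols.

For each $b$, at most $n/w$ steps of $g^b$ exceed $w$. So $\E F=\sum_p\|\pi_p\|\ge1-mn/(wN)\ge1/2$. Since $\sum_p\pi_p\le\pi$ pointwise,
\[
\E(F-1)_+=\Big\|\Big(\sum_pR_p\pi_p-U\Big)_+\Big\|\le\sum_a\Delta_a .
\]
Lemma~\ref{lem:antichain} now shows that, for every such $\x$ and $z$,
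\begin{equation}\label{eq:large}
\max_a\Delta_a\ge q^{-\beta}/m .
\end{equation}

\emph{Embeddings are nearly unique.} The positions kept by the channel need not form the leftmost embedding. Let $\eta=6q^{-m/(m+1)}$. Call $\x$ regular if, for every common subsequence, every $a$ and every embedding $\sigma$ of that subsequence in $x^a$, we have $\sigma_k\ne g^a_k$ for at most $\eta n$ indices $k$.

If $\x$ is not regular, take $t=\lceil\eta n\rceil$ indices with $g^a_k<\sigma_k$. They give $m+1$ increasing sequences of $t$ positions that spell the same word: two in $x^a$, and one in each other string. For fixed sequences this has probability $q^{-mt}$. Indeed, each of the $t$ distinct positions $\sigma_k$ must repeat a specified earlier symbol of $x^a$, and each other string must agree with $x^a$ in $t$ specified places. So a uniform tuple is irregular with probability at most
\[
m\binom nt^{m+1}q^{-mt}\le m\big((e/\eta)^{m+1}q^{-m}\big)^t\le m2^{-t}.
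\]

\emph{The transmitted index has a small score.} Fix $a$, the other strings and the online rule. For the analysis, extend $x^a$ by infinitely many uniform symbols, all of which are kept. Extend each other string periodically through all $q$ letters. Let $\sigma_k$ be the $k$-th kept position, with $\sigma_0=0$. Define records $(\tilde\omega_k,\tilde p^{(k)})$, and then $\tilde\pi$, $\tilde\pi_p$ and $\tilde\Delta_a$, as above but with $\sigma$ in place of $g^a$. Thanks to the extensions, these are always defined.

Let $\mathcal F_t$ be generated by the first $t$ symbols of $x^a$. The $\sigma_k$ are bounded stopping times. For fixed $\omega$ and $p$, the value $(\tilde\pi_p-R_{a,p_a}\tilde\pi_p)(\omega)$ is the average over $k\le N$ of
\[
\xi_k=\one[\tilde p^{(k)}=p]\Big(\one[\tilde\omega_k=\omega]-q^{-(w-p_a)}\one[\tilde\omega_k\sim\omega]\Big),
\]
where $\sim$ means equality outside the last $w-p_a$ symbols of string $a$.

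The components of $\tilde\omega_k$ other than the $a$-th are determined by the first $k-1$ kept symbols. Because the rule is online, the events $\tilde p^{(k)}=p$ and $\tilde\omega_k\sim\omega$ therefore belong to $\mathcal F_{\sigma_{k-1}+p_a}$. Later symbols of $x^a$ are uniform, so $\E[\xi_k\mid\mathcal F_{\sigma_{k-1}}]=0$. Also $|\xi_k|\le1$, and $\xi_k$ is measurable with respect to $\mathcal F_{\sigma_{k-1}+w}\subseteq\mathcal F_{\sigma_{k+w-1}}$. Hence the $\xi_k$ with $k$ in any one residue class modulo $w$ are martingale differences. The same holds for $(\tilde\pi-R_{a,0}\tilde\pi)(\omega)$, on dropping the first indicator and replacing $p_a$ by $0$.

Apply Azuma's inequality and a union bound over the constantly many residues, points and windows. This gives $\tilde\Delta_a\le\eta w$ except with probability $e^{-\Omega(n)}$, uniformly in the rule and the other strings.

Suppose now that $\x$ is regular and $z$ is a common subsequence of the required length. The two lists of records differ in at most $2\eta n$ places, and changing one record changes $\Delta_a$ by at most $8/N$. Outside the exceptional event,
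\[
\Delta_a\le\eta w+16\eta n/N\le5\eta w=q^{-2\beta+o(1)}.
\]
For large $q$ this is below the bound in~\eqref{eq:large}, so $\Elim(\x,z)\ne a$.
\end{proof}

In binary we can obtain a bound from the length of the output alone.

\begin{lemma}[Binary alphabet]\label{lem:binary}
Every $\rho\in(3/4,1]$ is $2$-separable over $\bits$.
\end{lemma}

\begin{proof}
For $y\in\bits^n$ put $y_{n+1}=1-y_n$ and $d_{n+1}=0$. For $j=n,\dots,1$ define
\[
d_j=\begin{cases}d_{j+1}/2&\text{if }y_j=y_{j+1},\\(1-d_{j+1})/2&\text{otherwise.}\end{cases}
\]
Let $\zeta=(\rho-3/4)/3$. Call a pair regular if both of its strings have $\sum_jd_j\le(1/4+\zeta)n$. For uniform $y$ and $j<n$, we have $d_j\in[0,1/2]$ and $\E[d_j\mid y_{j+1},\dots,y_n]=1/4$. By Azuma's inequality a uniform pair is regular with probability $1-e^{-\Omega(n)}$.

For $j\le n$ and a bit $\alpha$, let $W_\alpha(j)=d_j+\dots+d_{j'}$, where $j'\ge j$ is least with $y_{j'}=\alpha$. Suppose the first change after $y_j$ occurs at $j+r$, and write $d=d_{j+r}$. The two values of $W_\alpha(j)$ are $2^{-r}(1-d)$ and $(1-2^{-r})(1-d)+d$. Thus $W_0(j)+W_1(j)=1$.

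Now fix $y$ and apply an online rule to a uniform $x$. Just before $x_t$ is read, let $j-1$ be the end of the leftmost embedding in $y$ of the output so far. Put $V_t=W_{x_t}(j)$, or $V_t=1/2$ if there is no embedding or $j>n$. Then $V_t\in[0,1]$ has conditional mean $1/2$. If the final output $z$ is a subsequence of $y$, the kept symbols use disjoint intervals of weights, and so
\[
|z|=\sum_{t\text{ kept}}(1-V_t)+\sum_{t\text{ kept}}V_t\le\sum_{t=1}^n(1-V_t)+\sum_{j=1}^nd_j .
\]
The first sum on the right is at most $(1/2+\zeta)n$ except with probability $e^{-\Omega(n)}$. For a regular pair this gives $|z|<\rho n$. Any choice of $\Elim$ therefore works.
\end{proof}

\subsection{From the test to codes}

To \emph{prune} a collection of labelled strings against $z$, first discard those that do not contain $z$ as a subsequence. Then, while at least $m$ remain, apply $\Elim$ to the first $m$ and discard the one it names. At most $L$ strings survive.

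\begin{lemma}[Pruning]\label{lem:prune}
Let $\rho$ be $m$-separable. Let a random variable $\Xi$ determine an online rule and a family of strings in $\Sigma_q^n$, indexed by a fixed set of size $2^{o(n)}$. Let $x\in\Sigma_q^n$ be random, and let $z$ be the rule's output on $x$. Assume that:
\begin{enumerate}
\item $|z|\ge\rho n$ always;
\item any $L$ members of the family jointly take each value with probability at most $q^{-Ln+o(n)}$;
\item given $\Xi$, the string $x$ takes each value with probability at most $q^{-n+o(n)}$.
\end{enumerate}
Then, with probability $1-e^{-\Omega(n)}$, $x$ survives the pruning of every collection formed from $x$ and members of the family.
\end{lemma}

\begin{proof}
Fix an ordered tuple consisting of $x$ and $L$ members. Its law is at most $q^{o(n)}$ times the uniform law, so it is irregular with probability at most $q^{o(n)}e^{-\varepsilon n}$. Now condition on $\Xi$. By separability, the probability that the tuple is regular, has $z$ as a common subsequence, and makes $\Elim$ name $x$ is also at most $q^{o(n)}e^{-\varepsilon n}$. There are $2^{o(n)}$ tuples.
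\end{proof}

\begin{theorem}[Achievability]\label{thm:codes}
For every $L\ge1$ there is $C_L$ such that the following holds. Suppose that either $q$ is sufficiently large in terms of $L$ and $\delta\le1-C_L\rho_{L+1}(q)$, or $q=2$, $L=1$ and $\delta<1/4$. Then a $q$-ary public-key PRC with $\lambda$-bit messages and list size $L$, robust against $\Opk\delta$, exists in each of these settings:
\begin{enumerate}
\item[(a)] in the random-oracle model, with an exponential-time decoder;
\item[(b)] in the plain model, with a polynomial-time decoder, assuming that the following exist with security against non-uniform polynomial-size adversaries and channels:
\begin{itemize}
\item a perfectly correct public-key encryption scheme secure against adaptive chosen-ciphertext attack;
\item for some constant $\delta'\in(\delta,1)$, a $q$-ary public-key PRC $\mathcal C_0$ with $\lambda$-bit messages, polynomial list size and a polynomial-time decoder, robust against $\Opk{\delta'}$.
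\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:test} and~\ref{lem:binary}, a suitable $C_L$ makes $1-\delta$ an $m$-separable constant.

\emph{(a)} Let $n=\lambda^2$, and let $H:\bits^{2\lambda}\to\Sigma_q^n$ be the oracle. Encode $M$ as $x=H(M,r)$ for a uniform $r\in\bits^\lambda$. The decoder prunes the collection of all values $H(M',r')$ and returns the surviving messages. The code is pseudorandom because, except with negligible probability, the encoder's seeds are distinct and the distinguisher queries none of them.

For robustness, obtain $H'$ from $H$ by resampling the entry at $(M,r)$, and give the channel $H'$ in place of $H$. The pair $(H',x)$ is independent of $r$. So the channel queries $(M,r)$ with negligible probability, and otherwise it behaves exactly as before. Now fix $r$ and apply Lemma~\ref{lem:prune}. Here $\Xi$ consists of $H'$ and the channel's coins, and the family consists of all other entries.

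\emph{(b) Construction.} Let $\ell\ge\lambda$ be the length of an encryption of $2\lambda$ bits, padded to a power of two. Use $\mathcal C_0$ at security parameter $\ell$, and let $n_0$ be its block length. A codeword has length $n=\ell^2n_0$ and consists of $\ell$ groups of $\ell$ blocks of length $n_0$. The public key contains the public keys of both schemes and an $L$-wise independent hash function $h:\bits^\ell\to\Sigma_q^n$.

The encryption scheme implies a pseudorandom generator $G$. Read $G(r)$ as a pad $v\in\Sigma_q^n$, a choice of one \emph{header} block in each group, and coins for $\ell$ encodings under $\mathcal C_0$. We obtain elements of $\Sigma_q^n$ by reducing much longer integers modulo $q^n$. The resulting bias is negligible and at most doubles the probability of each value, so we ignore it.

To encode $M$, choose $r\in\bits^\lambda$ and encrypt $(M,r)$ to a ciphertext $c$. Form $v+h(c)$, adding coordinatewise modulo $q$. Then overwrite each header block by a $\mathcal C_0$-encoding of $c$, using the specified coins. Call the result $X(c)$. With the decryption key, $X(c')$ can be computed for every $c'$ that decrypts to $2\lambda$ bits.

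The decoder runs the decoder of $\mathcal C_0$ on every contiguous substring of $z$ and collects the distinct valid ciphertexts. It prunes the strings $X(c')$ and returns the surviving messages. This takes polynomial time.

\emph{Pseudorandomness.} Replace each ciphertext by an encryption of zeros, then each $G(r)$ by uniform bits, and then each header by a uniform block. The three steps use the security of the encryption scheme, of $G$ and of $\mathcal C_0$. The final strings are independent and uniform.

\emph{An ideal experiment.} Let $c$ be the transmitted ciphertext and $x$ its codeword. It suffices to show that $c$ is collected and survives pruning. This event can be evaluated from the secret key of $\mathcal C_0$, the pair $(c,x)$, and decryptions of ciphertexts other than $c$, by using $x$ as the string labelled $c$. By chosen-ciphertext security we may therefore replace $c$ by an encryption of zeros, while still building $x$ from $c$ and $G(r)$. We may then replace $G(r)$ by uniform bits. Both changes alter the probability negligibly, and we work in the resulting experiment.

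\emph{The ciphertext is collected.} Call a block \emph{light} if it loses at most $\delta'n_0$ symbols. At least a fraction $\alpha=1-\delta/\delta'$ of the blocks are light. If the headers were uniform, their locations would be independent of the channel's view. No header would then be light with probability at most $e^{-\alpha\ell}$. This event is testable without the secret key of $\mathcal C_0$, so it has negligible probability with the real headers too.

Fix $i\le\ell$, the encryption keys, $h$, $c$, $v$ and the header locations. Define a channel for $\mathcal C_0$ that generates the other headers, places its own input at header $i$, and simulates the given channel. It copies the simulated decisions on its input until it has made $\lfloor\delta'n_0\rfloor$ deletions, and then keeps the rest. This is a non-uniform channel in $\Opk{\delta'}$, and it agrees with the simulation whenever header $i$ is light. Apply the robustness of $\mathcal C_0$ to the worst choice of the fixed data, and take a union bound over $i$. Except with negligible probability, every light header yields $c$.

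\emph{The ciphertext survives.} Fix the keys of both schemes, $c$, the locations and contents of its headers, and the channel's coins. Only $h$ and $v$ remain random. Headers occupy $n/\ell=o(n)$ positions. Outside their own headers, any $L$ strings $X(c')$ with distinct $c'\ne c$ are independent and uniform over the choice of $h$. Given $h$, the string $x$ is uniform outside its headers. There are at most $2^\ell=2^{o(n)}$ ciphertexts. Lemma~\ref{lem:prune}, with $\Xi=h$, completes the proof.
\end{proof}

\section{Scope of the arguments}

For large alphabets, a decoder that only checks containment cannot achieve Theorem~\ref{thm:codes}. Cut two uniform strings into blocks of length $\lceil\sqrt q\rceil$. In each block of the first string, keep the first symbol that occurs in the corresponding block of the second. This rule is online and succeeds in each block with constant probability. It produces a common subsequence of length $\Omega(n/\sqrt q)$. The whole factor $\sqrt{\log q/\log\log q}$ is thus gained by identifying which string was read online.

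The gain depends on the absence of long lookahead. A channel that sees $w$ symbols ahead can apply the attack of~\cite{DL} to successive blocks of length $w$. As the constant $w$ grows, the resulting bound tends to their ceiling. The gain also depends on the codeword being freshly sampled, since an adversary who chooses the encoder's coins knows the codeword in advance.

Our results are asymptotic with $q$ fixed first. The test tabulates all $q^{mw}$ windows, so its analysis applies only at block lengths that are very large in terms of $q$, and the codes have vanishing rate.

Finally, we know of no published construction of the code $\mathcal C_0$ assumed in Theorem~\ref{thm:codes}(b). That part is a reduction from constant list size to polynomial list size. Its hypothesis is close to necessary, because its conclusion is itself such a code at deletion fraction $\delta$.

\section{Conclusion and open problems}

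Over a large fixed alphabet, an online channel with the public key can defeat list size $L$ while keeping a fraction $\Omega(\rho_{L+1}(q))$ of the codeword. This order is optimal in the random-oracle model with unbounded decoding. It is also optimal for efficient decoding under the assumptions of Theorem~\ref{thm:codes}(b).

We have not determined the leading constant. The binary threshold in the random-oracle model with unbounded decoding is also open: it lies in $[1/4,1/3)$, and the two-head value $1/3$ is not the answer. A further problem is to construct the list-decodable code $\mathcal C_0$ from standard assumptions.

\end{document}
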